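# Quasiconvex functions: how to leave a plateau, and at what price

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a plateau of a quasiconvex function, local information reveals neither a better point nor a separating hyperplane. We determine the cost of this obstacle for deterministic methods. Call a point of a convex body in $\mathbb R^n$ $\varepsilon$-optimal if the strictly better points fill at most a fraction $\varepsilon$ of the body. For hyperrectangles and ellipsoids and fixed $0<\varepsilon<1/2$, the worst-case number of local queries needed to find such a point is
$$\exp\big((\Phi^{-1}(1-\varepsilon)+o(1))\sqrt n\big),\qquad n\to\infty,$$
where $\Phi$ is the standard normal distribution function. For every convex body and $\varepsilon\le1/2$, it suffices to evaluate the function at $\varepsilon^{-2}\exp(2\sqrt{n\log(1/\varepsilon)})$ fixed points, up to a factor polynomial in $n$ and $\log(1/\varepsilon)$. The same bound holds for weak $\varepsilon$-nets of all log-concave probability densities. For hyperrectangles we also give an explicit search which, for fixed $\varepsilon$, loses only a factor $O(\log n)$ in the exponent.

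**Mathematics Subject Classification (2010):** 90C26, 90C60, 52A23, 52A35.

**Keywords:** Quasiconvex minimization, separation, oracle complexity, weak $\varepsilon$-nets.

## 1. Introduction

A cutting plane method makes progress as long as it can separate its current point from the better ones. Frenk, Gromicho and Zhang, [9], show how to obtain such a separator from the directional derivatives of a quasiconvex function. Their analysis stops at "bad" points, the worst of which lie on a *plateau*, an open set on which the function is constant and not minimal. For this case they point to a variant of the ellipsoid method, [8], that maintains a hyperrectangle and searches it for a better point. They do not estimate the cost of this search. The difficulty is absent for convex functions, whose deterministic complexity at polynomially small accuracy is about $n^2$ function values, [18, 13]. Recent work on convex preferences, [20], assumes that there are no plateaus.

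This paper admits *all* quasiconvex functions and asks how long the search must be. We call a point $\varepsilon$-optimal if the strictly better points occupy at most a fraction $\varepsilon$ of the region. This is the guarantee supplied by methods of volume reduction, and it is unaffected by affine changes of variables or increasing changes of scale. For a given function, $O(1/\varepsilon)$ random points probably include an $\varepsilon$-optimal one. A method that may never fail has to meet every convex subset of relative volume greater than $\varepsilon$. Its queries thus form a *weak $\varepsilon$-net*.

Weak nets have been studied for general measures, [2, 19], and for the volume of a cube, [11]. The upper bounds known to us were designed for fixed $n$ and grow at least exponentially with $n$. In the other direction, Matoušek, [16], found measures whose weak $\frac1{50}$-nets need $\Omega(e^{\sqrt{n/2}})$ points. We show that for volume the square root is the right order. Writing $h=\log(1/\varepsilon)$, our results are the following.

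1. For hyperrectangles and ellipsoids and fixed $0<\varepsilon<1/2$, the deterministic complexity is $\exp((\Phi^{-1}(1-\varepsilon)+o(1))\sqrt n)$ (Theorem 4.4). The same formula governs approximate separation with a small fixed tolerance (Theorem 5.1).
2. For every convex body and $\varepsilon\le1/2$, its logarithm is at most $2\sqrt{nh}+2h+O(\log(n+h))$ (Theorem 4.1). For $\varepsilon\le1/4$, the order $\sqrt{nh}+h$ is attained by hyperrectangles (Corollary 4.5), and every body requires $\exp(\Omega(n^{1/3}))$ queries (Lemma 4.3).
3. Every convex subset of a hyperrectangle with relative volume $\varepsilon$ contains a point that differs from the center in $O(\sqrt{nh})$ coordinates. This leads to an explicit search (Section 6).

The nets in the first two results are obtained probabilistically, once and for all functions, and only queries are counted. The main observation is that an average of $k$ random points of a convex set typically lies at halfspace depth $e^{-O(n/k)}$ or more, up to polynomial factors, while guessing such an average costs only a factor $\varepsilon^{-k}$. Averages also underlie the dimension-free nets of [1], whose points are only required to come close to the convex set. We do not improve the known bounds for fixed $n$ and $\varepsilon\downarrow0$, and we do not treat arbitrary measures.

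## 2. Quasiconvex functions and weak nets

Let $\mathcal C\subseteq\mathbb R^n$ be a convex body and $\mu$ the uniform probability measure on it. For quasiconvex $f:\mathbb R^n\to\mathbb R$, the sets $\mathcal L_f^<(\alpha):=\{x:f(x)<\alpha\}$ are convex. The Euclidean norm is $\|\cdot\|$, closed balls are denoted by $B(x,r)$, and logarithms are natural.

**Definition 2.1.** A point $x\in\mathcal C$ is *$\varepsilon$-optimal* if $\mu(\mathcal L_f^<(f(x)))\le\varepsilon$. A finite set is a *weak $\varepsilon$-net* if it meets every convex set $\mathcal K$ with $\mu(\mathcal K)>\varepsilon$. The least size of such a net is $N(\mathcal C,\varepsilon)$.

The number $N(\mathcal C,\varepsilon)$ is affinely invariant. Every convex set of measure greater than $\varepsilon$ contains a polytope in $\mathcal C$ with the same property. Hence only compact sets $\mathcal K\subseteq\mathcal C$ need to be considered.

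An oracle is *local* if its answer at $x$ includes $f(x)$ and is the same for any two functions that agree near $x$. It may, for instance, report all derivatives of all orders.

**Lemma 2.2.** *For any local oracle, the least number of queries with which a deterministic method finds an $\varepsilon$-optimal point of every quasiconvex function lies between $N(\mathcal C,\varepsilon)-1$ and $N(\mathcal C,\varepsilon)$. The upper bound uses only function values, and the lower bound holds already for $C^\infty$ functions.*

*Proof.* Evaluate $f$ on a smallest net and return the best point $x$. The convex set $\mathcal L_f^<(f(x))$ misses the net, so $x$ is $\varepsilon$-optimal.

Conversely, run a method on the zero function. If its queries and output are fewer than $N(\mathcal C,\varepsilon)$ points, they miss a polytope $\mathcal P\subseteq\mathcal C$ with $\mu(\mathcal P)>\varepsilon$. Write $\mathcal P=\{x:a_i(x)\ge0,\ 1\le i\le m\}$ with nonconstant affine $a_i$, and put
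$$f_{\mathcal P}(x):=\begin{cases}-\exp\big(-\sum_i1/a_i(x)\big)&\text{if }x\in\operatorname{int}(\mathcal P)\\0&\text{otherwise.}\end{cases}\tag{2.1}$$
This function is $C^\infty$, quasiconvex and zero near every query. The method therefore returns the same point, which is not $\varepsilon$-optimal for $f_{\mathcal P}$. □

We record two elementary estimates. Parallel hyperplanes through $N$ points leave an empty open slab or halfspace of measure at least $1/(N+1)$, so
$$N(\mathcal C,\varepsilon)\ge\varepsilon^{-1}-1.\tag{2.2}$$
Next, for compact convex $\mathcal K\subseteq\mathcal C$ let $\mathcal K_r:=\{x:B(x,r)\subseteq\mathcal K\}$. The volume of $\mathcal K\setminus\mathcal K_r$ is at most $r$ times the surface area of $\mathcal K$, and surface area is monotone on convex bodies. If $\mathcal C$ contains a unit ball, its surface area is at most $n$ times its volume, and then
$$\mu(\mathcal K_r)\ge\mu(\mathcal K)-nr.\tag{2.3}$$

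## 3. On the depth of averages

This section reduces the construction of nets to an entropy estimate. The *depth* of a point $y$ with respect to a probability measure $\lambda$ is
$$q_\lambda(y):=\inf\{\lambda(\mathcal G):\mathcal G\text{ is a closed halfspace containing }y\}.$$

We use two results on Vapnik–Chervonenkis (VC) dimension. By the net theorem, [12], for a family of VC dimension at most $d$ in a probability space and $0<p\le1/2$, there are $O(dp^{-1}\log(1/p))$ points meeting all members of measure at least $p$. By [14], the polytopes in $\mathbb R^n$ with at most $M$ vertices have VC dimension $O(n^2M\log M)$. The first application of the net theorem below follows [17].

**Lemma 3.1.** *Let $\nu$ be a probability measure on $\mathbb R^n$ and $A\ge2$. There is a set of $O(n^4A^5e^A)$ points meeting every compact convex set that carries a probability measure $\lambda$ with $\int q_\lambda\,d\nu\ge e^{-A}$.*

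*Proof.* Put $J:=\lceil A\rceil+1$ and $p_j:=e^{j-A}/(5J)\le1/2$ for $1\le j\le J$. Let $\mathcal K$ carry such a measure $\lambda$. Integrating
$$q_\lambda\le e^{-J}+\sum_{j=1}^Je^{1-j}\,\mathbf 1\{q_\lambda\ge e^{-j}\}$$
shows that $\nu\{q_\lambda\ge e^{-j}\}\ge p_j$ for some $j$.

Halfspaces have VC dimension $n+1$. Hence $M_j=O(nje^j)$ points of $\mathcal K$ meet every closed halfspace of $\lambda$-measure at least $e^{-j}$, with $M_j$ independent of $\mathcal K$. Any point outside their convex hull lies in a closed halfspace missing all of them, so it has depth less than $e^{-j}$. Thus $\mathcal K$ contains a polytope with at most $M_j$ vertices and $\nu$-measure at least $p_j$.

All polytopes of this kind are met by one set of size
$$O\big(n^2M_j\log M_j\cdot p_j^{-1}\log(1/p_j)\big)=O(n^4A^4e^A).$$
Take the union of these sets over $j$. □

Let $H$ denote differential entropy and $D(\cdot\|\cdot)$ relative entropy. We use their standard properties, [6], and the variational inequality
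$$\int\varphi\,d\rho\le D(\rho\|\lambda)+\log\int e^\varphi\,d\lambda.\tag{3.1}$$
A probability measure will be called *log-concave* if it has a log-concave density. This class is closed under marginals and convolutions. In one dimension its members have log-concave tail functions, see [15].

The next lemma is a form of the comparison between depth and the Cramér transform in [5].

**Lemma 3.2.** *If $\lambda$ is log-concave, $\rho$ is a probability measure with barycenter $y$, and $0<\theta<1$, then*
$$-\theta\log q_\lambda(y)\le D(\rho\|\lambda)-\log(1-\theta).$$

*Proof.* Fix a unit vector $u$ and let $\psi(x):=-\log\lambda\{z:\langle u,z\rangle\ge\langle u,x\rangle\}$. This function is convex and lower semicontinuous, and under $\lambda$ it has the standard exponential distribution. Jensen's inequality and (3.1) give
$$\theta\psi(y)\le\int\theta\psi\,d\rho\le D(\rho\|\lambda)-\log(1-\theta).$$
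Now take the supremum over $u$. □

Let $X_1,X_2,\dots$ be independent with log-concave law $\lambda$. Put $S_k:=X_1+\dots+X_k$ and $Y_k:=S_k/k$, and denote the law of $Y_k$ by $\lambda_k$. For $k\ge2$, the mutual information between $X_1$ and $Y_k$ is
$$I_k(\lambda):=H(S_k)-H(S_{k-1}).$$
The first inequality below uses an argument of Cover and Zhang, [7]; see also [21].

**Lemma 3.3.** *For $\lambda$ log-concave and $k\ge2$,*
$$I_k(\lambda)\le n\log\frac k{k-1}\qquad\text{and}\qquad-\mathbb E\log q_\lambda(Y_k)\le I_k(\lambda)+\log(4n+4).$$

*Proof.* Let $g$ be the log-concave density of $Y_{k-1}$. Each vector $Z_i:=(S_k-X_i)/(k-1)$ has density $g$, and the average of $Z_1,\dots,Z_k$ is $Y_k$. By nonnegativity of relative entropy and convexity of $-\log g$,
$$H(Y_k)\le-\mathbb E\log g(Y_k)\le-\mathbb E\log g(Z_1)=H(Y_{k-1}).$$
Since $H(S_k)=H(Y_k)+n\log k$, the first inequality follows.

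Let $\rho_y$ be the conditional law of $X_1$ given $Y_k=y$. By symmetry of the summands, its barycenter is $y$ for $\lambda_k$-almost every $y$. Moreover, $\mathbb E\,D(\rho_{Y_k}\|\lambda)=I_k(\lambda)$. Lemma 3.2 with $\theta=n/(n+1)$ therefore yields
$$-\mathbb E\log q_\lambda(Y_k)\le(1+1/n)\big(I_k(\lambda)+\log(n+1)\big).$$
Both $I_k(\lambda)/n$ and $\log(n+1)/n$ are at most $\log2$, which proves the second inequality. □

Together these lemmas give the criterion behind our upper bounds.

**Theorem 3.4.** *Let $\nu$ be a probability measure on $\mathbb R^n$, $k\ge2$ and $A\ge0$. There is a set of $O((n+A)^{10}e^A)$ points meeting every compact convex set that carries a log-concave measure $\lambda$ with*
$$I_k(\lambda)+D(\lambda_k\|\nu)\le A.$$

*Proof.* By (3.1) and Lemma 3.3,
$$\log\int q_\lambda\,d\nu\ge\mathbb E\log q_\lambda(Y_k)-D(\lambda_k\|\nu)\ge-A-\log(4n+4).$$
Apply Lemma 3.1 with $A+\log(4n+4)$ in place of $A$. □

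We shall twice choose $\lambda$ by the following standard duality. Here $b(\rho)$ is the barycenter of $\rho$ and $\sigma_{\mathcal U}(b):=\max_{u\in\mathcal U}\langle u,b\rangle$.

**Lemma 3.5.** *Let $\mathcal K$ and $\mathcal U$ be nonempty compact convex sets with $\mu(\mathcal K)>0$. Among probability measures $\rho$ on $\mathcal K$, the quantity $D(\rho\|\mu)+\sigma_{\mathcal U}(b(\rho))$ is minimized by a measure*
$$d\lambda=Z^{-1}e^{-\langle u,x\rangle}\mathbf 1_{\mathcal K}\,d\mu$$
*with $u\in\mathcal U$ and $\langle u,b(\lambda)\rangle=\sigma_{\mathcal U}(b(\lambda))$. The minimum equals $-\log Z$.*

*Proof.* Choose $u\in\mathcal U$ minimizing $Z(u):=\int_{\mathcal K}e^{-\langle u,x\rangle}d\mu$. The gradient of $\log Z$ at $u$ is $-b(\lambda)$, so $u$ maximizes $\langle\cdot,b(\lambda)\rangle$ over $\mathcal U$. For any $\rho$ on $\mathcal K$,
$$D(\rho\|\mu)+\sigma_{\mathcal U}(b(\rho))\ge D(\rho\|\mu)+\langle u,b(\rho)\rangle=D(\rho\|\lambda)-\log Z\ge-\log Z,$$
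with equality throughout for $\rho=\lambda$. □

## 4. The price of a plateau

By Lemma 2.2, each estimate of $N(\mathcal C,\varepsilon)$ below is also an estimate of the deterministic query complexity. Recall that $h=\log(1/\varepsilon)$.

### 4.1. Arbitrary convex bodies

**Theorem 4.1.** *There is an absolute constant $c$ such that, for every convex body $\mathcal C\subseteq\mathbb R^n$ and $0<\varepsilon\le1/2$,*
$$N(\mathcal C,\varepsilon)\le c\,(n+h)^{10}\,\varepsilon^{-2}\exp\big(2\sqrt{nh}\big).$$
*Every log-concave measure $\mu$ on $\mathbb R^n$ has a weak $\varepsilon$-net satisfying the same bound.*

*Proof.* Let $\mu$ be log-concave and $k:=1+\lceil\sqrt{n/h}\rceil$. Let $\nu$ be the law of the average of $k$ independent samples from $\mu$. Given a compact convex $\mathcal K$ with $\mu(\mathcal K)>\varepsilon$, let $\lambda$ be $\mu$ conditioned on $\mathcal K$. It is log-concave and $D(\lambda\|\mu)\le h$. Relative entropy is additive on products and does not increase under maps, so
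$$D(\lambda_k\|\nu)\le kh\le\sqrt{nh}+2h.$$
By Lemma 3.3, $I_k(\lambda)\le n/(k-1)\le\sqrt{nh}$. Theorem 3.4 applies with $A=2\sqrt{nh}+2h$. □

### 4.2. Where can a lower level set hide?

Call $[-\sqrt3,\sqrt3]^n$ and $B(0,\sqrt{n+2})$ the *standard* cube and ball. A uniform point $X$ of either has mean zero and identity covariance. We need two more properties.

First,
$$\mathbb Ee^{\langle u,X\rangle}\le e^{\|u\|^2/2}\qquad\text{for all }u.\tag{4.1}$$
Indeed, the moment of order $2j$ of a coordinate is $3^j/(2j+1)$ for the cube and $(2j-1)!!\prod_{i=1}^j\frac{n+2}{n+2i}$ for the ball. Both are at most $(2j-1)!!$. Independence, respectively rotational invariance, then gives (4.1).

Second, if $u_n\in\mathbb R^n$ are unit vectors with $\|u_n\|_\infty\to0$, then
$$\mathbb P(\langle u_n,X\rangle\le s)\to\Phi(s)\qquad\text{for all }s.\tag{4.2}$$
This is Lindeberg's theorem for the cube and the classical limit of the marginals for the ball.

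The next construction combines a random halfspace with individual cuts, an idea we take from the lower bound in [16].

**Lemma 4.2.** *Let $\mathcal C$ be the standard cube or ball, $s>0$, and $p(s):=\mu\{x:\sum_ix_i\ge s\sqrt n\}$. Then*
$$N(\mathcal C,\varepsilon)\ge(p(s)-\varepsilon)\,e^{s\sqrt n}.$$

*Proof.* Let $\mathcal T$ be a weak $\varepsilon$-net. Choose $v$ uniformly in $\{-1,1\}^n$ and let $\mathcal G:=\{x:\langle v,x\rangle\ge s\sqrt n\}$. This halfspace has measure $p(s)$ and does not contain $0$. For each $y\in\mathcal T\cap\mathcal G$, remove from $\mathcal G$ the halfspace $\{x:\langle y,x\rangle\ge\|y\|^2\}$. The remainder is convex and misses $\mathcal T$, so its measure is at most $\varepsilon$.

By Hoeffding's inequality, a given $y\ne0$ belongs to $\mathcal G$ with probability at most $\exp(-s^2n/(2\|y\|^2))$. By (4.1), its cut removes measure at most $\exp(-\|y\|^2/2)$. The product of these bounds is at most $e^{-s\sqrt n}$. Taking expectations gives $\varepsilon\ge p(s)-|\mathcal T|e^{-s\sqrt n}$. □

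The same construction shows that no choice of search region makes the problem polynomial.

**Lemma 4.3.** *For every convex body $\mathcal C\subseteq\mathbb R^n$ and $\varepsilon\le1/4$, we have $N(\mathcal C,\varepsilon)\ge\frac1{200}\exp(0.3\,n^{1/3})$.*

*Proof.* After an affine map, $\mu$ has mean zero and identity covariance. By [15, Section 5], its marginal $\xi$ in any unit direction has density at most $1$ and satisfies $\mathbb P(\xi\ge0)\ge1/e$ and $\mathbb P(\xi\ge r)\le e^{1-r}$.

Repeat the previous proof with $\mathcal G=\{x:\langle v,x\rangle\ge1/10\}$, where $v$ is uniform on the unit sphere. Now $\mu(\mathcal G)\ge1/e-1/10$. A point of norm $r$ belongs to $\mathcal G$ with probability at most $\exp(-n/(200r^2))$, by the spherical cap estimate in [3]. Its expected cut therefore has measure at most
$$\exp\big(1-r-n/(200r^2)\big)\le\exp\big(1-\tfrac32(n/100)^{1/3}\big)\le\exp(1-0.3\,n^{1/3}).$$
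Finally, $(1/e-1/10-1/4)/e>1/200$. □

We do not know whether $n^{1/3}$ can be replaced by $\sqrt n$ for every body.

### 4.3. The exact exponent

For the two regions used in [8], Lemma 4.2 has the correct constant in the exponent.

**Theorem 4.4.** *Fix $0<\varepsilon<1/2$. If $\mathcal C_n\subseteq\mathbb R^n$ is a hyperrectangle or an ellipsoid, then*
$$\lim_{n\to\infty}\frac{\log N(\mathcal C_n,\varepsilon)}{\sqrt n}=\Phi^{-1}(1-\varepsilon).$$

*Proof.* We may take $\mathcal C_n$ standard. Put $t:=\Phi^{-1}(1-\varepsilon)>0$. For $0<s<t$, relation (4.2) gives $p(s)\to1-\Phi(s)>\varepsilon$. By Lemma 4.2, the lower limit is at least $t$.

For the upper limit fix $\tau>t$, and let $\mathcal K\subseteq\mathcal C_n$ be compact and convex with $\mu(\mathcal K)>\varepsilon$. All error terms below depend on $\varepsilon$ and $\tau$ but not on $\mathcal K$.

*1. The measure $\lambda$.* Let $\mathcal U:=\{u:\|u\|\le1,\ \|u\|_\infty\le n^{-1/10}\}$. Uniformly in $u\in\mathcal U$,
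$$\mu\{x:\langle u,x\rangle\le\tau\}\ge\Phi(\tau)-o(1).$$
This follows from Chebyshev's inequality if $\|u\|\le n^{-1/20}$, and from (4.2) applied to $u/\|u\|$ otherwise. For large $n$, each of these halfspaces therefore meets $\mathcal K$ in measure at least $\kappa:=(\Phi(\tau)-\Phi(t))/2$.

Apply Lemma 3.5 to the set $(\log n)\,\mathcal U$. The normalizing constant is at least $\kappa n^{-\tau}$. We obtain a log-concave $\lambda$ on $\mathcal K$, with barycenter $b$, such that
$$D(\lambda\|\mu)+(\log n)\,\sigma_{\mathcal U}(b)\le\tau\log n+\log(1/\kappa).$$
Both terms on the left are nonnegative, so
$$D(\lambda\|\mu)=O(\log n),\qquad\sigma_{\mathcal U}(b)\le\tau+o(1).\tag{4.3}$$

*2. A short list of centers.* Since $\mathcal U$ is the intersection of a ball and a cube, $\sigma_{\mathcal U}$ is the infimal convolution of their support functions. Hence $b=b'+b''$ with
$$\|b'\|+n^{-1/10}\|b''\|_1\le\tau+o(1).$$
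Round each coordinate of $b''$ towards zero to a multiple of $n^{-1/5}$, obtaining $a$. Then $\|b''-a\|^2\le n^{-1/5}\|b''\|_1=o(1)$, and so
$$\|b-a\|\le\tau+o(1).\tag{4.4}$$
For large $n$ the point $a$ belongs to
$$\mathcal A:=\{a\in n^{-1/5}\mathbb Z^n:\|a\|_1\le(\tau+1)n^{1/10}\}.$$
This set is independent of $\mathcal K$, and $|\mathcal A|\le(2n+1)^{(\tau+1)n^{3/10}}=e^{o(\sqrt n)}$.

*3. Gaussian approximation.* Let $\gamma$ be the standard Gaussian measure and let $S_j$ be a sum of $j$ independent samples from $\lambda$. Denote by $\Delta_j$ the relative entropy of $(S_j-jb)/\sqrt j$ with respect to $\gamma$. Thus
$$\Delta_j=-H(S_j)+\tfrac n2\log(2\pi j)+\tfrac12\operatorname{tr}\operatorname{Cov}(\lambda).\tag{4.5}$$
Let $P_j$ be the law of $S_j/\sqrt j$, and let $Q_j$ be the corresponding law for samples from $\mu$. We have $D(P_j\|\gamma)=\Delta_j+j\|b\|^2/2$ and $D(P_j\|Q_j)\le jD(\lambda\|\mu)$. By (3.1),
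$$\Delta_j\le D(P_j\|Q_j)+\int\log\frac{dQ_j}{d\gamma}\,dP_j\le2jD(\lambda\|\mu)+\log\int\Big(\frac{dQ_j}{d\gamma}\Big)^2d\gamma.\tag{4.6}$$

For the ball take $j=1$. By Stirling's formula,
$$\frac{d\mu}{d\gamma}\le\frac{\Gamma(n/2+1)\,2^{n/2}e^{n/2+1}}{(n+2)^{n/2}}=O(\sqrt n),$$
so the last term in (4.6) is $O(\log n)$.

For the cube take $j=\lceil n^{1/3}\rceil$. We use the following case of [4, Theorem 1.1]. Suppose that a symmetric random variable $\xi$ of variance one has finite $\chi^2$-divergence from the standard normal law, and that $\mathbb Ee^{s\xi}<e^{s^2}$ for $s\ne0$. Then the normalized sum of $j$ independent copies has $\chi^2$-divergence $O(j^{-2})$ from that law. The uniform law on $[-\sqrt3,\sqrt3]$ satisfies these conditions. As $Q_j$ is a product measure, the last term in (4.6) equals $n\log(1+O(j^{-2}))=O(n^{1/3})$.

In both cases (4.3) gives $\Delta_j=o(\sqrt n)$. Put
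$$k:=1+j\big\lceil\sqrt n/(\tau j)\big\rceil=(1+o(1))\sqrt n/\tau.$$
By the entropy power inequality, a normalized sum of independent copies has at least the entropy of one copy. Since $j$ divides $k-1$, it follows that $\Delta_{k-1}\le\Delta_j=o(\sqrt n)$.

*4. The net.* Let $\nu$ be the uniform mixture of the Gaussian laws with means in $\mathcal A$ and covariance $k^{-1}$ times the identity. It does not depend on $\mathcal K$. Comparison with the component centered at $a$ gives
$$D(\lambda_k\|\nu)\le\log|\mathcal A|+\tfrac k2\|b-a\|^2+\Delta_k,$$
while (4.5) gives
$$I_k(\lambda)=\tfrac n2\log\tfrac k{k-1}+\Delta_{k-1}-\Delta_k.$$
Adding and using (4.4), we find
$$I_k(\lambda)+D(\lambda_k\|\nu)\le\frac n{2(k-1)}+\frac{k\tau^2}2+o(\sqrt n)=(\tau+o(1))\sqrt n.$$
By Theorem 3.4 the upper limit is at most $\tau$. Letting $\tau\downarrow t$ completes the proof. □

The restriction $\varepsilon<1/2$ marks an abrupt change. A convex subset of a centrally symmetric body with more than half of its volume contains the center. Thus a single point suffices for $\varepsilon\ge1/2$.

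For hyperrectangles we can also let $\varepsilon$ vary with the dimension.

**Corollary 4.5.** *For every hyperrectangle $\mathcal C\subseteq\mathbb R^n$ and $0<\varepsilon\le1/4$, we have $\log N(\mathcal C,\varepsilon)=\Theta(\sqrt{nh}+h)$, with absolute constants.*

*Proof.* The upper bound is Theorem 4.1. Write $N=N(\mathcal C,\varepsilon)$. By (2.2), $\log N\ge h/2$, which settles the case $h>4n$. If $h<4$, use $N\ge N(\mathcal C,1/4)\ge3$ and Theorem 4.4.

For $4\le h\le4n$, split the coordinates of the standard cube into $m:=\lfloor h/4\rfloor\ge h/8$ blocks, each of size at least $n/(2m)$. A block sum, normalized to variance one, is symmetric and has fourth moment at most $3$. By the Paley–Zygmund inequality, it exceeds $1/2$ with probability at least $3/32>e^{-3}$. If this happens in all blocks, the total sum is at least $\sqrt{nm/8}$. Consequently
$$\mu\Big\{x:\sum_ix_i\ge\sqrt{nh}/8\Big\}\ge e^{-3m}\ge2\varepsilon.\tag{4.7}$$
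Lemma 4.2 gives $\log N\ge\sqrt{nh}/8-h$. Together with $\log N\ge h/2$, this yields $\log N\ge\sqrt{nh}/24$. □

## 5. How to separate on a plateau

We return to the separation problem of [9]. Given $x_0\in\mathcal C$ and a tolerance $\delta>0$, a method must either declare correctly that $x_0$ is $\varepsilon$-optimal, or produce a unit vector $p$ with
$$\langle p,x-x_0\rangle\le\delta\qquad\text{for every }x\in\mathcal C\cap\mathcal L_f^<(f(x_0)).\tag{5.1}$$

We use the Yudin–Nemirovski reduction of weak separation to membership, [10, Sections 4.3 and 4.4]. Suppose that a convex body $\mathcal K$ is known to satisfy $B(a,r)\subseteq\mathcal K\subseteq B(a,d)$, and that membership can be tested, with arbitrary answers on the boundary. Let $y\in B(a,2d)$ and $0<\eta<r$. With a number of tests polynomial in $n$ and $\log(d/\eta)$, a deterministic method either asserts that $\operatorname{dist}(y,\mathcal K)\le\eta$ or finds a unit vector $p$ with $\langle p,x-y\rangle\le\eta$ on $\mathcal K_\eta$.

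**Theorem 5.1.** *Fix $0<\varepsilon<1/2$ and $0<\delta\le\varepsilon/2$, and let $\mathcal C$ be the standard cube or ball. For any local oracle, the deterministic query complexity of this task, in the worst case over $x_0$ and quasiconvex $f$, is*
$$\exp\big((\Phi^{-1}(1-\varepsilon)+o(1))\sqrt n\big).$$

*Proof.* For the lower bound take $x_0=0$, and let $\mathcal T$ be the set of queries made on the zero function. If $2|\mathcal T|+1<N(\mathcal C,\varepsilon)$, some polytope $\mathcal P\subseteq\mathcal C$ with $\mu(\mathcal P)>\varepsilon$ misses $\mathcal T\cup(-\mathcal T)\cup\{0\}$. The functions $f_{\mathcal P}$ and $f_{-\mathcal P}$ from (2.1) then produce the same answers as the zero function. The origin is $\varepsilon$-optimal for neither, so one vector $p$ must satisfy (5.1) for both. Thus $|\langle p,x\rangle|\le\delta$ on $\mathcal P$. The marginal density in direction $p$ is at most $1$, giving the contradiction $\mu(\mathcal P)\le2\delta\le\varepsilon$. Now apply Theorem 4.4.

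For the upper bound fix $0<\varepsilon'<\varepsilon$ and put $r_0:=(\varepsilon-\varepsilon')/n$. Let $\mathcal L:=\mathcal C\cap\mathcal L_f^<(f(x_0))$ and $\mathcal K:=\operatorname{cl}(\mathcal L)$. For each point $a$ of a smallest weak $\varepsilon'$-net, test whether all $2n$ points $a\pm r_0e_i/2$ belong to $\mathcal L$. If $\mu(\mathcal L)>\varepsilon$, then by (2.3) the net meets $\mathcal K_{r_0}$, so some point passes. If none passes, declare $x_0$ to be $\varepsilon$-optimal.

Otherwise we know a ball $B(a,r)\subseteq\mathcal K$ with $r=r_0/(2\sqrt n)$. Put
$$d:=\operatorname{diam}(\mathcal C),\qquad s:=\frac\delta{3d},\qquad\eta:=\frac{sr}2,\qquad y:=x_0+s(x_0-a).$$
We have $\operatorname{dist}(y,\mathcal K)\ge sr$, since otherwise $x_0=(y+sa)/(1+s)$ would belong to $\operatorname{int}(\mathcal K)\subseteq\mathcal L$. The reduction therefore returns a vector $p$. For $x\in\mathcal K$, the point $x':=x+s(a-x)$ lies in $\mathcal K_\eta$, and hence
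$$\langle p,x-x_0\rangle\le\|x-x'\|+\langle p,x'-y\rangle+\|y-x_0\|\le2sd+\eta\le\delta.$$
The number of queries is at most $2nN(\mathcal C,\varepsilon')$ plus a polynomial in $n$. Apply Theorem 4.4 and let $\varepsilon'\uparrow\varepsilon$. □

## 6. An explicit search of the hyperrectangle

By Theorem 4.4, hyperrectangles and ellipsoids have the same exponent. The hyperrectangle nevertheless admits a particularly simple search, because only a few coordinates of its center have to be changed. In this section $\mathcal C=[-1,1]^n$.

**Theorem 6.1.** *Every compact convex set $\mathcal K\subseteq[-1,1]^n$ with $\mu(\mathcal K)\ge\varepsilon$ contains a point with at most $11\sqrt{n\log(1/\varepsilon)}$ nonzero coordinates.*

*Proof.* We may assume $0<h\le n$. For $J\subseteq\{1,\dots,n\}$, let $\mathcal K^J$ be the projection of $\mathcal K$ onto the coordinates in $J$, and let $\mu^J$ be uniform on $[-1,1]^J$. Define
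$$V(J):=\min\{D(\rho\|\mu^J)+\|b(\rho)\|_1:\rho\text{ is a probability measure on }\mathcal K^J\}\ge0,$$
with $\mathcal K^\emptyset=\{0\}$ and $V(\emptyset)=0$. We claim that if $0\notin\mathcal K^J$, then
$$V(J\setminus\{i\})\le V(J)-1/6\qquad\text{for some }i\in J.\tag{6.1}$$

Let $\lambda$ and $u$ be given by Lemma 3.5 with $\mathcal U=[-1,1]^J$. The barycenter $b$ of $\lambda$ lies in $\mathcal K^J$, so $b_i\ne0$ for some $i$. After a reflection we may assume $b_i>0$. Since $\langle u,b\rangle=\|b\|_1$, we have $u_i=1$.

Given the other coordinates, $x_i$ thus has density proportional to $e^{-x_i}$ on a subinterval of $[-1,1]$. Write its length as $2w=2(1-\ell)$. Its midpoint is at most $\ell$. The conditional mean lies below the midpoint by $w\coth w-1$, which is at least $w^2/4$ for $0<w\le1$. The conditional mean is therefore at most
$$\ell-(1-\ell)^2/4\le\tfrac32\ell-\tfrac14.$$
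As $b_i>0$, it follows that $\mathbb E\ell\ge1/6$.

The conditional law has relative entropy at least $-\log(1-\ell)\ge\ell$ with respect to the uniform law on $[-1,1]$. By the chain rule, deleting coordinate $i$ lowers $D(\lambda\|\mu^J)$ by at least $1/6$. It does not increase $\|b\|_1$, which proves (6.1).

Start with all coordinates and delete them according to (6.1). After at most $6V(\{1,\dots,n\})$ deletions we reach a set $J$ with $0\in\mathcal K^J$, so some point of $\mathcal K$ vanishes on $J$.

It remains to bound the initial value. Let $\rho$ be uniform on $\mathcal K$, so that $D(\rho\|\mu)\le h$. For $v\in\{-1,1\}^n$ and $s>0$, relation (3.1) and the rescaled form of (4.1) give
$$s\langle v,b(\rho)\rangle\le h+s^2n/6.$$
Optimizing over $v$ and $s$ yields $\|b(\rho)\|_1\le\sqrt{2nh/3}$. The number of deletions is therefore at most $6h+6\sqrt{2nh/3}\le11\sqrt{nh}$. □

For $4\le h\le4n$ this bound has the optimal order. After rescaling to $[-1,1]^n$, every point of the set in (4.7) has at least $\sqrt{nh}/14$ nonzero coordinates.

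**Corollary 6.2.** *Let $0<\varepsilon<1$, $m:=\lfloor11\sqrt{n\log(2/\varepsilon)}\rfloor$ and $M:=\lceil n^{3/2}/\varepsilon\rceil$. Let $\mathcal T$ consist of the points of $[-1,1]^n\cap M^{-1}\mathbb Z^n$ with at most $m$ nonzero coordinates. Then $|\mathcal T|\le(2Mn+1)^m$, and for every quasiconvex $f$ a best point of $\mathcal T$ is $\varepsilon$-optimal.*

*Proof.* Each point of $\mathcal T$ is a sum of $m$ grid vectors in the cube having at most one nonzero coordinate, which gives the bound on $|\mathcal T|$.

Let $\mathcal K\subseteq\mathcal C$ be compact and convex with $\mu(\mathcal K)>\varepsilon$, and put $r:=\varepsilon/(2n)$. By (2.3) and Theorem 6.1, the set $\mathcal K_r$ contains a point with at most $m$ nonzero coordinates. Rounding to the nearest grid point preserves its zero coordinates and moves it by at most $\sqrt n/(2M)\le r$. Hence $\mathcal T$ meets $\mathcal K$, and we conclude as in Lemma 2.2. □

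For fixed $\varepsilon$, this search uses $\exp(O(\sqrt n\log n))$ function values, and its points can be enumerated with polynomial memory and no random choices.

## References

[1] Adiprasito, K., Bárány, I., Mustafa, N.H., Terpai, T., *Theorems of Carathéodory, Helly, and Tverberg without dimension*, Discrete Comput. Geom., **64**(2020), 233-258.

[2] Alon, N., Bárány, I., Füredi, Z., Kleitman, D.J., *Point selections and weak ε-nets for convex hulls*, Combin. Probab. Comput., **1**(1992), 189-200.

[3] Ball, K., *An elementary introduction to modern convex geometry*, In: Flavors of Geometry, Cambridge University Press, 1997, pp. 1-58.

[4] Bobkov, S.G., Chistyakov, G.P., Götze, F., *Rényi divergence and the central limit theorem*, Ann. Probab., **47**(2019), 270-323.

[5] Brazitikos, S., Chasapis, G., *Sharp estimates for the Cramér transform of log-concave measures and geometric applications*, preprint, 2025.

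[6] Cover, T.M., Thomas, J.A., *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[7] Cover, T.M., Zhang, Z., *On the maximum entropy of the sum of two dependent random variables*, IEEE Trans. Inform. Theory, **40**(1994), 1244-1246.

[8] Frenk, J.B.G., Gromicho, J.A.S., Plastria, F., Zhang, S., *A deep cut ellipsoid algorithm and quasiconvex programming*, In: Generalized Convexity (Pécs, 1992), Springer, Berlin, 1994, pp. 62-76.

[9] Frenk, J.B.G., Gromicho, J.A.S., Zhang, S., *Quasiconvex functions: how to separate, if you must!*, Stud. Univ. Babeş-Bolyai Math., **67**(2022).

[10] Grötschel, M., Lovász, L., Schrijver, A., *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[11] Har-Peled, S., Jones, M., *A note on stabbing convex bodies with points, lines, and flats*, Discrete Comput. Geom., **69**(2023).

[12] Haussler, D., Welzl, E., *ε-nets and simplex range queries*, Discrete Comput. Geom., **2**(1987), 127-151.

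[13] Kerger, P., *Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values*, arXiv:2607.13335, 2026.

[14] Kupavskii, A., *The VC-dimension of k-vertex d-polytopes*, Combinatorica, **40**(2020), 869-874.

[15] Lovász, L., Vempala, S., *The geometry of logconcave functions and sampling algorithms*, Random Structures Algorithms, **30**(2007), 307-358.

[16] Matoušek, J., *A lower bound for weak ε-nets in high dimension*, Discrete Comput. Geom., **28**(2002), 45-48.

[17] Naszódi, M., *Approximating a convex body by a polytope using the epsilon-net theorem*, Discrete Comput. Geom., **61**(2019), 686-693.

[18] Protasov, V.Yu., *Algorithms for approximate calculation of the minimum of a convex function from its values*, Math. Notes, **59**(1996), 69-74.

[19] Rubin, N., *Stronger bounds for weak epsilon-nets in higher dimensions*, In: Proc. 53rd ACM Symposium on Theory of Computing, 2021.

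[20] Scheinberg, K., Xiong, Z., *Function-free optimization via comparison oracles*, arXiv:2604.26867, 2026.

[21] Yu, Y., *On an inequality of Karlin and Rinott concerning weighted sums of i.i.d. random variables*, Adv. in Appl. Probab., **40**(2008), 1223-1226.
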